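\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ap}{Assumption}[section]
\newtheorem{df}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\DD}{\mathcal D}
\newcommand{\JJ}{\mathcal J}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\us}{{\underline s}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title[Wasserstein Order of Euler Methods with Degenerate Noise]
{A Dichotomy for the Wasserstein Order of Modified Euler Methods for Analytic SODEs with Degenerate Noise}
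\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $\WW_p$ error, $1\le p<\infty$, of Euler-type methods for SODEs with real analytic coefficients that are globally Lipschitz, or superlinear, monotone and dissipative, with derivatives of polynomial growth. No ellipticity or H\"ormander condition is imposed. At a fixed time, the error is either $\OO(\tau)$ or asymptotic to $\kappa\sqrt\tau$ with an explicit $\kappa>0$. A Lie bracket condition at the initial point decides which. For Milstein methods with the L\'evy areas omitted, the error is always $\OO(\tau)$.

For polynomial coefficients, under uniform moment bounds and exponential $\WW_p$ contraction towards the invariant measure, the same condition on the support of that measure gives a long-time error $\OO(\tau)$. If the condition fails and the invariant measure is carried by one leaf of the noise, the long-time order of Euler-type methods is exactly $1/2$. The leaf hypothesis holds for mean-square contractive equations. For $C^\infty$ coefficients the dichotomy is false: every $\WW_1$ order between $1/2$ and $1$ occurs.
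\end{abstract}

\maketitle

\section{Introduction}

We ask how well one-step methods reproduce the law of the solution, and the invariant measure $\pi$, of the stochastic ordinary differential equation (SODE)
\begin{align}\label{SDE}
\dd X_t=b(X_t)\dd t+\sum_{j=1}^m\sigma_j(X_t)\dd W^j_t,\qquad X_0=x\in\rr^d .
\end{align}
Here $W$ is an $\rr^m$-valued Wiener process and $\sigma=(\sigma_1,\dots,\sigma_m)$. The matrix $\sigma\sigma^T$ may be singular everywhere.

The basic method is the Euler--Maruyama (EM) scheme
\begin{align*}
Y_{n+1}=Y_n+b(Y_n)\tau+\sigma(Y_n)\Delta W_n,\qquad \Delta W_n:=W_{t_{n+1}}-W_{t_n},\quad t_n:=n\tau .
\end{align*}
It has strong order $1/2$, and order $1$ against smooth test functions \cite{TT}. Non-asymptotic guarantees for sampling are usually stated in a Wasserstein distance $\WW_p$, which lies between these two notions of error. One would like to know which of the two orders it has.

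For uniformly elliptic equations the order is $1$ up to logarithms. Alfonsi, Jourdain and Kohatsu-Higa \cite{AJK} proved a $\WW_p$ bound $\OO(\tau|\ln\tau|^{1/2})$ on bounded time intervals, and Pag\`es and Panloup \cite{PP} obtained long-time $\WW_1$ bounds. For superlinear coefficients the EM scheme diverges \cite{HJK}. Liu, Wang, Wu and Zhang \cite{LWWZ} introduced a family of modified Euler methods (MEMs), containing tamed and projected schemes, and proved
\begin{align}\label{old}
\WW_1(\LL(Y_n),\pi)\le Ce^{-\lambda t_n}+C\tau|\ln\tau| .
\end{align}
They assume contractivity at infinity and a bounded, uniformly elliptic $\sigma$. Their proof inverts $\sigma$ in the Bismut--Elworthy--Li formula. Later long-time results for such schemes include \cite{BHR,HL,LL}.

Less is known for degenerate multiplicative noise. Under H\"ormander's condition the finite-time error in total variation is $\OO(\tau)$, by Bally and Talay \cite{BT} and, in a local form, by Rey \cite{Rey}. On the other hand, there is a linear equation in the plane for which the Wasserstein order of the EM scheme is only $1/2$; see Davie \cite{Dav} and Flint and Lyons \cite[Example 1.7]{FL}. We know of no criterion that separates the two behaviors.

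This paper gives one. For analytic coefficients, the law of $X_T$ is carried by a submanifold, whose tangent spaces $E(\cdot)$ are spanned by the noise fields and their Lie brackets. Let $U_T$ be the limit in law of $(Y_N-X_T)/\sqrt\tau$, where $T=N\tau$. Under the growth, monotonicity and consistency conditions of Section \ref{sec2}, we prove
\begin{align}\label{new}
\lim_{\tau\to0}\tau^{-1/2}\,\WW_p(\LL(Y_N),\LL(X_T))=\big\|\dist(U_T,E(X_T))\big\|_{L^p(\Omega)} .
\end{align}
Moreover, the error is $\OO(\tau)$ whenever this limit is zero (Theorem \ref{thm-T}). For Euler-type methods, the limit is zero exactly when the fields $D\sigma_j\sigma_i$ and their iterated brackets with the coefficients take values in $E(x)$ at the initial point. For the Milstein scheme without L\'evy areas it is always zero, although the strong order of that scheme is only $1/2$ in general \cite{CC}.

For polynomial coefficients, Theorem \ref{thm-inv} gives the long-time version. The ellipticity of \cite{LWWZ} is dropped. We assume only uniform moment bounds and the exponential contraction towards $\pi$ that is also used there. The long-time lower bound needs one further hypothesis, which we verify for mean-square contractive equations.

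Under H\"ormander's condition (in a quantitative form for long times), the upper bounds need neither analytic nor polynomial coefficients. In particular the logarithm in \eqref{old} can be removed, and so can the one in \cite{AJK} at a fixed time. We do require more smoothness than those papers, and all moments.

The main step is to show that an error of size $\sqrt\tau$ tangent to $E$ costs only $\OO(\tau)$ in $\WW_p$. We do this with an explicit divergence-free vector field on Wiener space, defined in \eqref{k}. Several ideas from earlier work enter.
\begin{itemize}
\item Changing the driving Brownian motion to improve a scheme is due to Cruzeiro, Malliavin and Thalmaier \cite{CMT} and to Davie \cite{Dav}. Flint and Lyons \cite{FL} treat degenerate equations pathwise, with a scheme that uses Gaussian substitutes for the L\'evy areas.
\item The limit $U_T$ was found in \cite{KP,JP}.
\item Malliavin duality was applied to the linearized error equation in \cite{CKL}.
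\item Integration by parts along the bracket directions alone goes back to Kusuoka and Stroock \cite{KS}.
\end{itemize}

Section \ref{sec2} states the assumptions and results. Section \ref{sec3} contains the moment estimates, an expansion of the strong error, and the geometry of the noise. Section \ref{sec4} proves the main results.

\section{Settings and main results}\label{sec2}

We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $\LL(\xi)$ for the law of $\xi$. The distance $\WW_p(\mu,\nu)$ is the infimum of $\|\xi-\xi'\|_p$ over all $\xi\sim\mu$ and $\xi'\sim\nu$. The semigroup of \eqref{SDE} is $(P_t)_{t\ge0}$. A superscript indicates the initial value.

\begin{ap}\label{A1}
The functions $b,\sigma$ are $C^\infty$, and each of their derivatives grows at most polynomially. There are $\gamma\ge1$ and $c,C>0$, and for every $q\ge1$ there is $L_q$, such that for all $x,y\in\rr^d$,
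\begin{align}
\langle x-y,b(x)-b(y)\rangle+q|\sigma(x)-\sigma(y)|^2&\le L_q|x-y|^2,\label{mon}\\
\langle x,b(x)\rangle&\le C(1+|x|^2)-c|x|^{\gamma+1},\label{coe}\\
|Db(x)|+|D\sigma(x)|^2&\le C(1+|x|^{\gamma-1}).\label{gro}
\end{align}
\end{ap}

With $\gamma=1$, these three inequalities hold for all globally Lipschitz coefficients. With $\gamma>1$, they follow from \cite[Assumptions 2.1 and 2.2]{LWWZ} imposed for every $p^\star$. For example, $b(x)+|x|^{2l}x$ may be any polynomial of degree at most $2l$, and $\sigma$ any polynomial of degree at most $l$.

Put $\Gamma_{ij}:=D\sigma_j\,\sigma_i$ and fix $\theta\in\{0,1\}$. For $0<\tau\le\tau_0\le1$ we consider the schemes
\begin{align}\label{MEM}
\begin{split}
Y_{n+1}={}&Y_n+b(Y_n)\tau+\sigma(Y_n)\Delta W_n\\
&+\frac\theta2\sum_{i,j}\Gamma_{ij}(Y_n)(\Delta W_n^i\Delta W_n^j-\tau\1_{i=j})+\rho_\tau(Y_n,\Delta W_n).
\end{split}
\end{align}
The case $\theta=0$ is of Euler type. The case $\theta=1$ is of Milstein type with the L\'evy areas omitted. The measurable function $\rho_\tau$ describes the modification.

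\begin{ap}\label{A2}
For all $q\ge1$ and $T>0$ there is $C$ such that, for all $y$ and $\tau$,
\begin{align*}
\tau^{-3/2}\|\rho_\tau(y,\Delta W_0)\|_q+\tau^{-2}|\ee\rho_\tau(y,\Delta W_0)|+\sup_{t_n\le T}\|Y_n^y\|_q\le C(1+|y|)^C .
\end{align*}
\end{ap}

\begin{ex}\label{ex-scheme}
(1) The MEMs of \cite{LWWZ} have this form with $\theta=0$. Assumption 2.4 there gives the bounds on $\rho_\tau$. If Assumption 2.5 there holds for every $p^\star$, then \cite[Theorem 3.2]{LWWZ} bounds all moments uniformly in time.

(2) Project $Y_n$ onto the ball of radius $\tau^{-1/(8\gamma)}$, and then take one step of \eqref{MEM} with $\rho_\tau=0$. Schemes of this kind appear in \cite{BIK,PW}. Lemma \ref{lm-proj} verifies Assumption \ref{A2} for both values of $\theta$.

(3) If $\gamma=1$, one may take $\rho_\tau=0$.
\end{ex}

Let $\sigma_0:=b-\frac12\sum_j\Gamma_{jj}$ be the Stratonovich drift, and let $[V,V']:=DV'\,V-DV\,V'$. Define
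\begin{align*}
\VV_0:=\{\sigma_1,\dots,\sigma_m\},\qquad \VV_{l+1}:=\VV_l\cup\{[\sigma_j,V]:V\in\VV_l,\ 0\le j\le m\}.
\end{align*}
Define $\widehat\VV_l$ by the same recursion, starting from $\VV_0\cup\{\Gamma_{ij}:1\le i,j\le m\}$. Set
\begin{align*}
E(x):=\operatorname{span}\Big\{V(x):V\in\bigcup_l\VV_l\Big\},\qquad
\widehat E(x):=\operatorname{span}\Big\{V(x):V\in\bigcup_l\widehat\VV_l\Big\}.
\end{align*}
H\"ormander's condition at $x$ is $E(x)=\rr^d$.

\begin{df}
Eq.~\eqref{SDE} is \emph{flat at $x$} if $\widehat E(x)=E(x)$.
\end{df}

We shall use Nagano's theorem \cite{Nag,Sus}: the orbits of a Lie algebra of analytic vector fields are connected, injectively immersed submanifolds, whose tangent space at each point consists of the values of those fields. The span of $\bigcup_l\VV_l$ is a Lie algebra, and we call its orbits \emph{leaves}. The component of $\Gamma_{ij}$ normal to a leaf is the second fundamental form of the leaf evaluated at $(\sigma_i,\sigma_j)$. This explains the word flat.

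Let $J_t$ be the Jacobian of the solution, that is,
\begin{align*}
\dd J_t=Db(X_t)J_t\dd t+\sum_jD\sigma_j(X_t)J_t\dd W_t^j,\qquad J_0=I .
\end{align*}
Let $(\widetilde W^{ij})$ be an $m^2$-dimensional Wiener process independent of $W$. Put
\begin{gather*}
g_{ij}:=\frac\theta2(\Gamma_{ij}+\Gamma_{ji})-\Gamma_{ij},\qquad
U_T:=\frac{J_T}{\sqrt2}\sum_{i,j}\int_0^TJ_s^{-1}g_{ij}(X_s)\dd\widetilde W^{ij}_s,\\
\kappa_p(x,T):=\big\|\dist(U_T^x,E(X_T^x))\big\|_p .
\end{gather*}
Thus $g_{ij}=-\Gamma_{ij}$ if $\theta=0$, and $g_{ij}=-\frac12[\sigma_i,\sigma_j]$ if $\theta=1$.

\begin{thm}\label{thm-T}
Let Assumptions \ref{A1} and \ref{A2} hold. Fix $x\in\rr^d$, $T>0$ and $p\in[1,\infty)$, and let $\tau=T/N$. Suppose that $b,\sigma$ are real analytic.
\begin{enumerate}
\item If $\theta=1$, or if Eq.~\eqref{SDE} is flat at $x$, then
\begin{align}\label{one}
\WW_p(\LL(Y_N^x),\LL(X_T^x))\le C\tau .
\end{align}
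\item Otherwise $0<\kappa_p(x,T)<\infty$, and
\begin{align*}
\lim_{N\to\infty}\tau^{-1/2}\,\WW_p(\LL(Y_N^x),\LL(X_T^x))=\kappa_p(x,T).
\end{align*}
\end{enumerate}
If $E(x)=\rr^d$, then \eqref{one} holds without analyticity.
\end{thm}

Which case occurs does not depend on $p$, on $T$, or on the modification $\rho_\tau$. For the long-time result we add the following condition.

\begin{ap}\label{A3}
For all $q$ and $y$, $\sup_{\tau,n}\|Y_n^y\|_q<\infty$. Eq.~\eqref{SDE} has an invariant probability measure $\pi$ with finite $p$-th moment, and there are $C_*,\lambda>0$ such that for all probability measures $\mu$,
\begin{align}\label{erg}
\WW_p(\mu P_t,\pi)\le C_*e^{-\lambda t}\WW_p(\mu,\pi),\qquad t\ge0 .
\end{align}
\end{ap}

For $p=1$, \eqref{erg} is the property that \cite{LWWZ} takes from \cite{Wang}. It also holds for uniformly ergodic hypoelliptic equations as in Remark \ref{rk-hypo}, and for any equation with $\|X_t^x-X_t^y\|_p\le C_*e^{-\lambda t}|x-y|$.

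\begin{thm}\label{thm-inv}
Let $p\in[1,\infty)$ and let Assumptions \ref{A1}--\ref{A3} hold. Suppose either that $b,\sigma$ are polynomials, or that for some $l$ and $c>0$,
\begin{align}\label{hor}
\sum_{V\in\VV_l}V(x)V(x)^T\ge c(1+|x|)^{-l}I,\qquad x\in\rr^d .
\end{align}
Fix $x_0\in\rr^d$ and put $e_n:=\WW_p(\LL(Y_n^{x_0}),\pi)$.
\begin{enumerate}
\item Suppose that $\theta=1$, or that $\Gamma_{ij}(x)\in E(x)$ for all $i,j$ and all $x\in\supp\pi$. The latter is automatic under \eqref{hor}. Then there are $C,\lambda'>0$ such that for all $n$ and $\tau$,
\begin{align}\label{inv}
e_n\le Ce^{-\lambda't_n}+C\tau .
\end{align}
\item Otherwise \eqref{inv} holds with $C\sqrt\tau$ in place of $C\tau$. If in addition $\pi$ is carried by one leaf, then
\begin{align*}
\lim_{\tau\to0}\liminf_{n\to\infty}\frac{e_n}{\sqrt\tau}=\lim_{\tau\to0}\limsup_{n\to\infty}\frac{e_n}{\sqrt\tau}
=\sup_{T>0}\|\kappa_p(\cdot,T)\|_{L^p(\pi)}\in(0,\infty).
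\end{align*}
\end{enumerate}
For polynomial coefficients, $\pi$ is carried by one leaf whenever there are $C,c>0$ with
\begin{align}\label{syn}
\|X_t^x-X_t^y\|_2\le Ce^{-ct}|x-y|,\qquad t\ge0,\ x,y\in\rr^d .
\end{align}
\end{thm}

We do not know whether the leaf hypothesis in (2) can be dropped. Analyticity cannot be dropped from the dichotomy in Theorem \ref{thm-T}.

\begin{prop}\label{prop-smooth}
For each $\alpha\in(1/2,1)$ there is an equation satisfying Assumption \ref{A1} with $\gamma=1$ whose EM scheme has $\WW_1(\LL(Y_N^0),\LL(X_1^0))=\tau^{\alpha+o(1)}$, where $\tau=1/N$.
\end{prop}

\begin{ex}
(1) Let $d=2$, $m=1$, $x^\perp:=(-x_2,x_1)$ and $b(x)=(1-|x|^2)x+x^\perp$, and start at $x\ne0$. If $\sigma(x)=x$, then $E(x)=\widehat E(x)=\rr x$, and Euler-type methods have error $\OO(\tau)$. If $\sigma(x)=x^\perp$, then $E(x)=\rr x^\perp$ and $\Gamma_{11}(x)=-x$, so their order is exactly $1/2$. In both cases $X_T$ lies on a deterministic curve.

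(2) Let $\dd X^1=-X^1\dd t+\dd W$ and $\dd X^2=(1-2X^2)\dd t+2X^1\dd W$. Take $\rho_\tau=0$ and $\tau_0=1/2$. The triangular form gives Assumption \ref{A3} for every $p$, and also \eqref{syn}. Here $E(x)=\rr(1,2x_1)$ and $\Gamma_{11}=(0,2)$. So the long-time error of the EM scheme has order exactly $1/2$, and that of the scheme with $\theta=1$ is $\OO(\tau)$.
\end{ex}

\section{Estimates of the Schemes and Geometry of the Noise}\label{sec3}

From now on Assumption \ref{A1} holds. Fix $0<T_0\le T_1$, let $T=t_N\in[T_0,T_1]$, and let $x,y$ be initial values. For random variables, $\xi=\OO(\varepsilon)$ means that for every $q$ there is $C$ with
\begin{align*}
\|\xi\|_q\le C(1+|x|+|y|)^C\varepsilon ,
\end{align*}
uniformly in $x,y,\tau$ and all time variables in $[0,T]$. By H\"older's inequality, such bounds can be multiplied. For $s\in[t_n,t_{n+1})$ we put $\us:=t_n$, $Y_\us:=Y_n$ and $\beta_s:=W_s-W_\us$.

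We use the Malliavin calculus of \cite{Nua} with $H:=L^2([0,T];\rr^m)$. The derivative is $\DD$, its adjoint is $\delta$, and $\DD_hF:=\langle\DD F,h\rangle_H$.

\subsection{Moment Estimates}

The process $Z_t:=(X_t,J_t,J_t^{-1})$ solves an SODE with smooth coefficients. Let $\varsigma$ be its diffusion coefficient, and let $\JJ_t$ solve its linearization with $\JJ_0=I$. Put $A_t:=J_t^{-1}\sigma(X_t)$.

We shall often use variation of constants. If
\[
\dd e=(Db(X)e+\alpha_0)\dd t+\sum_j(D\sigma_j(X)e+\alpha_j)\dd W^j,
\]
then
\begin{align}\label{voc}
J_t^{-1}e_t=e_0+\int_0^tJ^{-1}\Big(\alpha_0-\sum_jD\sigma_j(X)\alpha_j\Big)\dd s+\sum_j\int_0^tJ^{-1}\alpha_j\dd W^j .
\end{align}

\begin{lm}\label{lm-mom}
\begin{enumerate}
\item The suprema over $[0,T]$ of $|Z|$, $|\JJ|$ and $|\JJ^{-1}|$ are $\OO(1)$. The increments of these processes over $[s,t]$ are $\OO(|t-s|^{1/2})$.
\item $Z_t^y-Z_t^x=\OO(|x-y|)$ and $X_t^y-X_t^x-J_t^x(y-x)=\OO(|x-y|^2)$.
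\item $Z_t\in\mathbb D^{1,q}$ for all $q$, and $\DD_sZ_t=\JJ_t\JJ_s^{-1}\varsigma(Z_s)\1_{s\le t}$. In particular, $\DD_sX_T=J_TA_s$.
\end{enumerate}
\end{lm}

\begin{proof}
(1) Averaging \eqref{coe} with \eqref{mon} at $y=0$ gives, for every $q$,
\[
\langle x,b(x)\rangle+q|\sigma(x)|^2\le C_q(1+|x|^2)-\tfrac c2|x|^{\gamma+1}.
\]
Hence the generator $\mathcal A$ and the function $\Lambda_q(x):=(1+|x|^2)^q$ satisfy
\begin{align}\label{lya}
\mathcal A\Lambda_q\le\big(C_q-\tfrac{cq}2|x|^{\gamma-1}\big)\Lambda_q .
\end{align}
So $\Lambda_q(X_t)\exp(\frac{cq}2\int_0^t|X|^{\gamma-1}\dd s-C_qt)$ is a supermartingale. Since $q$ is arbitrary, both $X_t$ and $\exp\int_0^T|X|^{\gamma-1}\dd s$ are $\OO(1)$.

By \eqref{gro}, $|J_t^{\pm1}|^{2q}\exp(-C_q'\int_0^t(1+|X|^{\gamma-1})\dd s)$ is a supermartingale for large $C_q'$. The Cauchy--Schwarz inequality gives $J_t^{\pm1}=\OO(1)$.

The matrix $\JJ_t$ is block triangular, and its diagonal blocks are multiplications by $J_t$ or $J_t^{-1}$. The other blocks solve linear equations with $\OO(1)$ forcing, so they are $\OO(1)$ by variation of constants. Thus $\JJ_t^{\pm1}=\OO(1)$. The bounds on suprema and increments follow from the equations and the Burkholder--Davis--Gundy (BDG) inequality.

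(2) It\^o's formula and \eqref{mon} give $\|X_t^y-X_t^x\|_q\le C|x-y|$. Apply \eqref{voc} along $X^x$ to $X^y-X^x$ and to $J^y-J^x$. The forcing terms are $\OO(|x-y|^2)$ and $\OO(|x-y|)$, respectively. For the inverses, use $(J^y)^{-1}-(J^x)^{-1}=(J^y)^{-1}(J^x-J^y)(J^x)^{-1}$.

(3) Let $Z^{(n)}$ solve the equation for $Z$ with coefficients cut off outside the ball of radius $3n$. For $Z^{(n)}$ the assertion is classical \cite[Sections 2.2--2.3]{Nua}. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (1) and \cite[Proposition 2.1.10]{Nua}, the variables $\chi(\sup_s|Z^{(n)}_s|/n)Z_t^{(n)}$ are bounded in $\mathbb D^{1,q}$. They converge to $Z_t$, so $Z_t\in\mathbb D^{1,q}$. The formula follows from the locality of $\DD$.
\end{proof}

\begin{lm}\label{lm-proj}
The schemes of Example \ref{ex-scheme}(2) satisfy Assumption \ref{A2}. If $\gamma>1$, their moments are bounded uniformly in time.
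\end{lm}

\begin{proof}
Let $z$ be the projection of $y$. Then $|z-y|\le\tau^2|y|^{1+16\gamma}$, which gives the bounds on $\rho_\tau$. By \eqref{gro}, the values of $b$, $\sigma$ and $\Gamma_{ij}$ at $z$ are at most $C\tau^{-1/8}$. So the step $\zeta$ taken from $z$ satisfies
\[
\ee\zeta=\tau b(z),\qquad|\ee\zeta\zeta^T-\tau\sigma\sigma^T(z)|\le C\tau,\qquad\ee|\zeta|^k\le C_k\tau\quad(k\ge3).
\]
For integer $q$, expanding the polynomial $\Lambda_q$ gives
\[
\ee\Lambda_q(z+\zeta)\le(1+C\tau)\Lambda_q(z)+\tau\mathcal A\Lambda_q(z).
\]
By \eqref{lya} and $|z|\le|y|$, this is at most $(1+C\tau)\Lambda_q(y)$. If $\gamma>1$, it is also at most $(1-\tau)\Lambda_q(y)+C\tau$.
\end{proof}

\subsection{Expansion of the Strong Error}

Call a process $w$ \emph{oscillating} if $w_s=K_\us\beta_s$, where $K$ is an adapted $m\times m$ matrix process with $K=\OO(1)$. Such a process has size $\sqrt\tau$, but it moves the solution only by $\tau$.

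\begin{lm}\label{lm-osc}
Let $F$ be adapted, with $F_s=\OO(1)$ and $F_s-F_\us=\OO(\sqrt\tau)$. Then $\int_0^tF_s\beta_s\dd s=\OO(\tau)$. In particular, $\DD_wZ_t^y=\OO(\tau)$ for every oscillating $w$.
\end{lm}

\begin{proof}
Replacing $F_s$ by $F_\us$ costs $\OO(\tau)$. What remains is a sum of at most $N$ martingale differences, each $\OO(\tau^{3/2})$. By the BDG inequality it is $\OO(\tau)$. For the last claim, use Lemma \ref{lm-mom}(3) and take $F_s=\JJ_s^{-1}\varsigma(Z_s)K_\us$.
\end{proof}

Define the $\rr^d$-valued random variable
\begin{align*}
M^x:=\sum_{i,j}\int_0^T(J^x_\us)^{-1}g_{ij}(X^x_\us)\,\beta^i_s\dd W^j_s .
\end{align*}
By the BDG inequality and Lemma \ref{lm-mom}, $M^x=\OO(\sqrt\tau)$ and $M^y-M^x=\OO(\sqrt\tau|x-y|)$.

\begin{lm}\label{lm-exp}
Under Assumption \ref{A2},
\begin{align}\label{exp}
Y_N^y=X_T^y+J_T^xM^x+\OO(\tau+\sqrt\tau|x-y|).
\end{align}
\end{lm}

\begin{proof}
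By the preceding bounds we may take $x=y$. Put $S_{ij}:=g_{ij}+\Gamma_{ij}$ and
\begin{align*}
\bar Y_t:=y+\int_0^tb(Y_\us)\dd s+\sum_j\int_0^t\Big(\sigma_j(Y_\us)+\sum_iS_{ij}(Y_\us)\beta_s^i\Big)\dd W_s^j .
\end{align*}
Then $Y_n-\bar Y_{t_n}=\sum_{k<n}\rho_\tau(Y_k,\Delta W_k)$. Splitting each term into its conditional mean and a martingale difference shows that this sum is $\OO(\tau)$. Therefore $\bar Y_s-Y_\us=\sigma(Y_\us)\beta_s+\OO(\tau)$, and Taylor's formula gives
\begin{align*}
\dd\bar Y_s={}&\big[b(\bar Y_s)-(Db\,\sigma)(Y_\us)\beta_s+\OO(\tau)\big]\dd s\\
&+\sum_j\Big[\sigma_j(\bar Y_s)+\sum_ig_{ij}(Y_\us)\beta^i_s+\OO(\tau)\Big]\dd W_s^j .
\end{align*}
This is Eq.~\eqref{SDE} with $\OO(\sqrt\tau)$ forcing. Let $e:=\bar Y-X$. It\^o's formula for $|e|^{2q}$, together with \eqref{mon} and the Young and Gronwall inequalities, gives $e_s=\OO(\sqrt\tau)$.

We may therefore linearize $b$ and $\sigma_j$ at $X_s$, and replace $Y_\us$ by $X_\us$, at a cost $\OO(\tau)$. So \eqref{voc} applies with
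\begin{align*}
\alpha_0=-(Db\,\sigma)(X_\us)\beta_s+\OO(\tau),\qquad\alpha_j=\sum_ig_{ij}(X_\us)\beta_s^i+\OO(\tau).
\end{align*}
The time integral in \eqref{voc} is $\OO(\tau)$ by Lemma \ref{lm-osc}. The stochastic integral is $M^y+\OO(\tau)$.
\end{proof}

The processes $\tau^{-1/2}\int_0^\cdot\beta^i\dd W^j$ converge stably in law to $\widetilde W^{ij}/\sqrt2$, and the corresponding stochastic integrals converge with them \cite{KP,JP}. Hence, if $\tau\to0$ and $t_N$ tends to a fixed time $T$, then
\begin{align}\label{clt}
(X_{t_N},J_{t_N},\tau^{-1/2}J_{t_N}M)\Longrightarrow(X_T,J_T,U_T).
\end{align}
All moments of the left side stay bounded.

\subsection{Leaves and the Malliavin Matrix}

With $W_t^0:=t$, every smooth vector field $V$ satisfies
\begin{align}\label{pull}
\dd\big(J_t^{-1}V(X_t)\big)=\sum_{j=0}^mJ_t^{-1}[\sigma_j,V](X_t)\circ\dd W_t^j .
\end{align}

\begin{lm}\label{lm-leaf}
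Let $b,\sigma$ be real analytic.
\begin{enumerate}
\item Almost surely, $J_tE(x)=E(X_t)$ and $J_t\widehat E(x)=\widehat E(X_t)$ for all $t$.
\item An absolutely continuous curve that is tangent to $E$, and along which $\dim E$ is constant, stays in one leaf.
\item $\LL(X_T^x)$ is carried by an injectively immersed, second countable submanifold with tangent spaces $E(\cdot)$.
\end{enumerate}
\end{lm}

\begin{proof}
(1) The ring of analytic germs at a point $z$ is Noetherian. So, for some $l$, the fields of $\VV_{l+1}$ are combinations of those of $\VV_l$ with analytic coefficients on a neighborhood of $z$. By the Leibniz rule and induction, so is every field of $\bigcup_k\VV_k$, on the same neighborhood. By compactness and a partition of unity, the same holds on any closed ball, with one $l$ and smooth coefficients.

Let $R_t$ be the matrix with columns $J_t^{-1}V(X_t)$, $V\in\VV_l$. Until $X$ leaves the ball, \eqref{pull} reads $\dd R=\sum_jR\,c_j(X)\circ\dd W^j$ with smooth matrices $c_j$. Hence $R_t=R_0\Phi_t$ with $\Phi_t$ invertible, and $R_t$ has the same range as $R_0$. Now let the ball grow. The proof for $\widehat E$ is the same.

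(2) Let $r$ be the constant dimension, and let $\dim E(z)=r$. Choose $V_1,\dots,V_r\in\bigcup_l\VV_l$ spanning $E(z)$. The map
\begin{align*}
(u,v)\mapsto e^{u_1V_1}\cdots e^{u_rV_r}(z+v),\qquad u\in\rr^r,\ v\in E(z)^\perp,
\end{align*}
defines coordinates near $z$. Each slice $\{v=\text{const}\}$ lies in one leaf. So at every point of the chart where $\dim E=r$, the differential of $v$ vanishes on $E$. Thus $v$ is constant along the curve while it stays in the chart. The leaf containing the curve is therefore locally constant, hence constant.

(3) Consider the Lie algebra on $\rr\times\rr^d$ generated by $\partial_t+\sigma_0,\sigma_1,\dots,\sigma_m$. Its values span $\rr(\partial_t+\sigma_0)\oplus E$. By (1), the dimension of this space is constant along $(t,X_t)$. Cover the set where it has this dimension by countably many charts as in (2).

In each chart, the integrands in the Stratonovich formula for $v(t,X_t)$ vanish identically. So $(t,X_t)$ stays in the orbit $\NN$ of $(0,x)$. The function $t$ is a submersion on $\NN$, and its level set $\{t=T\}$ is the required submanifold.
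\end{proof}

Let $B$ be a matrix whose columns form an orthonormal basis of $E(x)$, and put
\begin{align*}
Q:=\int_0^TB^TA_sA_s^TB\dd s .
\end{align*}
For every $x$ there are $l$ and $\eta\in(0,1]$ such that
\begin{align}\label{eta}
\sum_{V\in\VV_l}\langle\nu,V(x)\rangle^2\ge\eta|\nu|^2,\qquad\nu\in E(x).
\end{align}
The next lemma is the usual proof of H\"ormander's theorem, restricted to $E(x)$.

\begin{lm}\label{lm-Q}
Under \eqref{eta}, for every $q$ there is $C$, independent of $x$ and $\eta$, such that $\|Q^{-1}\|_q\le C((1+|x|)/\eta)^C$.
\end{lm}

\begin{proof}
Below, $K_q$ denotes constants of the stated form, and integrals without limits are over $[0,T_0]$. Fix a unit vector $\nu\in E(x)$ and put $y^V_t:=\langle\nu,J_t^{-1}V(X_t)\rangle$. In It\^o form, \eqref{pull} reads
\begin{align*}
\dd y^V=y^{V'}\dd t+\sum_{j\ge1}y^{[\sigma_j,V]}\dd W^j,\qquad V':=[\sigma_0,V]+\frac12\sum_{j\ge1}[\sigma_j,[\sigma_j,V]] .
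\end{align*}
The suprema of all these processes are $\OO(1)$. Norris's lemma, in the quantitative form \cite[Lemma 2.3.2]{Nua}, therefore gives for every $q$ and all small $\varepsilon$,
\begin{align*}
\pp\Big(\int|y^V|^2\dd t<\varepsilon^{10},\ \int\Big(|y^{V'}|^2+\sum_{j\ge1}|y^{[\sigma_j,V]}|^2\Big)\dd t\ge\varepsilon\Big)\le K_q\varepsilon^q .
\end{align*}
Each field of $\VV_l$ is a fixed linear combination of fields obtained from $\VV_0$ by at most $2l$ of the operations $V\mapsto V'$ and $V\mapsto[\sigma_j,V]$, $j\ge1$. So, outside an event of probability $K_q\varepsilon^q$,
\begin{align*}
\int|A_t^T\nu|^2\dd t<\varepsilon^{10^{2l}}\quad\text{implies}\quad\int|y^V|^2\dd t\le C\varepsilon\quad\text{for all }V\in\VV_l .
\end{align*}
By \eqref{eta}, one of these fields has $|y_0^V|^2\ge c\eta$. For that field the last bound implies
\begin{align*}
c\eta\le C\sqrt\varepsilon+\frac2{\sqrt\varepsilon}\int_0^{\sqrt\varepsilon}|y_t^V-y_0^V|^2\dd t .
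\end{align*}
The right side is $\OO(\sqrt\varepsilon)$, so this event has probability at most $K_q\varepsilon^q$ by Markov's inequality.

As $q$ is arbitrary, $\pp(u^TQu\le\varepsilon)\le K_q\varepsilon^q$ for all $q$ and all unit vectors $u$. An $\varepsilon^2$-net of the unit sphere now gives
\[
\pp(\lambda_{\min}(Q)\le\varepsilon)\le\pp(|Q|>1/\varepsilon)+K_q\varepsilon^{q-2d},
\]
and the claim follows.
\end{proof}

The constant $\eta$ can degenerate near points where $\dim E$ drops. For polynomial coefficients, ergodicity rules this out on the support of $\pi$.

\begin{lm}\label{lm-poly}
Let Assumptions \ref{A2} and \ref{A3} hold, and let $b,\sigma$ be polynomials. There are $l$ and $c,C>0$ such that \eqref{eta} holds on $\supp\pi$ with $\eta=c(1+|x|)^{-C}$, and $E$ is continuous on $\supp\pi$. Under \eqref{syn}, $\pi$ is carried by one leaf.
\end{lm}

\begin{proof}
By Hilbert's basis theorem, one family $\VV_l$ spans $E(x)$ at every $x$. Let $\Sigma$ be the set where $\dim E$ is minimal. It is a nonempty real algebraic set, and $E$ is continuous on it. By Lemma \ref{lm-leaf}(1), a solution started at $x\in\Sigma$ stays in $\Sigma$. Its law converges to $\pi$, so $\supp\pi\subset\Sigma$.

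If $E=\{0\}$ on $\Sigma$, then \eqref{eta} is trivial. Otherwise, consider the reciprocal of the smallest nonzero eigenvalue of $\sum_{V\in\VV_l}VV^T$. It is a continuous semialgebraic function on the closed semialgebraic set $\Sigma$. Such functions grow at most polynomially \cite[Proposition 2.6.2]{BCR}. This proves the first assertion.

Now assume \eqref{syn} and fix $x\in\Sigma$. Letting $\tau\to0$ in Assumption \ref{A3}, with the help of \eqref{exp}, shows that all moments of $X_t^x$ are bounded in $t$. By \eqref{syn} and the Markov property, $\|\DD_sX_t^x\|_2\le Ce^{-c(t-s)}$. Hence $\sup_t\ee|\DD X_t^x|_H^2<\infty$.

Let $W'$ be an independent copy of $W$. For $0\le u\le1$, let $W^u$ be the Wiener process $W\cos\phi+W'\sin\phi$, where $\phi$ is $u$ times a right angle. Its derivative $\partial_uW^u$ is a constant multiple of a Wiener process independent of $W^u$. For $F\in\mathbb D^{1,2}$, the curve $u\mapsto F(W^u)$ has an absolutely continuous version with derivative $\int\DD_sF(W^u)\dd(\partial_uW^u_s)$. This is the chain rule for cylindrical $F$, and it extends by density.

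Take $F=X_t^x$. The resulting curve joins two independent copies of $X_t^x$. It lies in $\Sigma$, and it is tangent to $E$ by Lemma \ref{lm-leaf}(1). Its energy $\int_0^1|\partial_uF(W^u)|^2\dd u$ has expectation bounded uniformly in $t$.

Let $\mathcal E(z,z')\in[0,\infty]$ be the least energy of a curve in $\Sigma$ that is tangent to $E$ and joins $z$ to $z'$. This function is lower semicontinuous, by weak compactness in $H^1(0,1)$ and continuity of $E$ on $\Sigma$. Letting $t\to\infty$ gives $\iint\mathcal E\dd\pi\dd\pi<\infty$. By Lemma \ref{lm-leaf}(2), almost every pair lies in a common leaf. Fubini's theorem completes the proof.
\end{proof}

\section{Wasserstein Convergence Analysis and Proofs of the Main Results}\label{sec4}

Throughout this section Assumption \ref{A2} holds. Let $\Pi^x$ be the orthogonal projection onto $J_T^xE(x)$. We first show that the tangential part of the error can be removed.

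\begin{prop}\label{prop-key}
Suppose that \eqref{eta} holds, and that either $b,\sigma$ are analytic or $E(x)=\rr^d$. Then for every $y$,
\begin{align*}
\WW_p(\LL(Y_N^y),\LL(X_T^y))\le{}&\|(I-\Pi^x)J_T^xM^x\|_p\\
&+C\Big(\frac{1+|x|+|y|}\eta\Big)^C\big(\tau+\sqrt\tau|x-y|\big),
\end{align*}
where $C$ does not depend on $x,y,\eta,\tau$ or $T\in[T_0,T_1]$.
\end{prop}

\begin{proof}
In this proof the constants in $\OO(\cdot)$ may also contain powers of $1/\eta$. Objects without a superscript start from $x$. Put $\Theta:=\Pi J_TM$ and $\varepsilon:=\tau+\sqrt\tau|x-y|$. By \eqref{exp}, it is enough to prove
\begin{align}\label{goal}
\WW_p(\LL(X_T^y+\Theta),\LL(X_T^y))=\OO(\varepsilon).
\end{align}
For this we may assume $p\ge2$ and $E(x)\ne\{0\}$.

\emph{Step 1: two families of directions.} Let $\mathrm e_1,\dots,\mathrm e_d$ be the standard basis of $\rr^d$. The components of $M$ are $M_a=\delta(w^a)$, where $w^a$ is the oscillating process
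\begin{align*}
w_s^a=K^a_\us\beta_s,\qquad(K_t^a)_{ji}:=\langle\mathrm e_a,J_t^{-1}g_{ij}(X_t)\rangle .
\end{align*}
Let $G:=B^TJ_T^TJ_TB$, so that $\Pi=J_TBG^{-1}B^TJ_T^T$. Define
\begin{align*}
\xi^a:=BQ^{-1}G^{-1}B^TJ_T^TJ_T\mathrm e_a,\qquad h_s^a:=A_s^T\xi^a .
\end{align*}
The range of $A_s$ lies in $E(x)$. This follows from Lemma \ref{lm-leaf}(1) in the analytic case, and it is trivial if $E(x)=\rr^d$. Hence $\int_0^TA_sA_s^T\dd s=BQB^T$, and so $\DD_{h^a}X_T=\Pi J_T\mathrm e_a$.

By Lemmas \ref{lm-mom} and \ref{lm-Q}, the variables $\xi^a$ and $\Pi$ belong to every $\mathbb D^{1,q}$. They are $\OO(1)$, and so are their Malliavin derivatives. Lemma \ref{lm-mom}(2) gives
\begin{align}\label{dual}
\DD_{h^a}X_T^y=\Pi J_T\mathrm e_a+\OO(|x-y|).
\end{align}
Write $h^a=\sum_i\xi_i^aA^{(i)}$ with the adapted processes $A^{(i)}_s:=A_s^T\mathrm e_i$. Then
\begin{align*}
\delta(h^a)=\sum_i\Big(\xi_i^a\int_0^T\langle A_s^{(i)},\dd W_s\rangle-\DD_{A^{(i)}}\xi_i^a\Big)=\OO(1).
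\end{align*}

\emph{Step 2: a divergence-free field.} Define the $H$-valued random variable
\begin{align}\label{k}
k:=\sum_{a=1}^d\Big(\delta(w^a)h^a-\delta(h^a)w^a-\DD_{w^a}h^a+\DD_{h^a}w^a\Big).
\end{align}
For smooth cylindrical $F$, duality gives
\begin{align*}
\ee[\delta(w^a)\DD_{h^a}F]&=\ee\big[\DD^2F(w^a,h^a)+\langle\DD F,\DD_{w^a}h^a\rangle_H\big],\\
\ee[\delta(h^a)\DD_{w^a}F]&=\ee\big[\DD^2F(h^a,w^a)+\langle\DD F,\DD_{h^a}w^a\rangle_H\big].
\end{align*}
Since $\DD^2F$ is symmetric, subtraction yields
\begin{align}\label{free}
\ee[\DD_kF]=0 .
\end{align}
As $k\in L^2(\Omega;H)$, this extends to all $F\in\mathbb D^{1,2}$.

\emph{Step 3: the effect of $k$ on the solution.} We claim that
\begin{align}\label{effect}
|k|_H=\OO(\sqrt\tau),\qquad\DD_kX_T^y=\Theta+\OO(\varepsilon).
\end{align}
Consider the four terms of \eqref{k} in turn.

The first term is $\OO(\sqrt\tau)$. By \eqref{dual}, it contributes $\sum_aM_a\DD_{h^a}X_T^y=\Theta+\OO(\sqrt\tau|x-y|)$ to $\DD_kX_T^y$.

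The second term is $\OO(\sqrt\tau)$. It contributes $\OO(\tau)$ by Lemma \ref{lm-osc}.

For the third term, Lemma \ref{lm-osc} and the chain rule show that the derivatives of $A_s,J_T,Q^{-1},G^{-1}$ in the direction $w^a$ are $\OO(\tau)$. So $\DD_{w^a}h^a$ is itself $\OO(\tau)$.

For the fourth term,
\begin{align*}
\DD_{h^a}w_s^a=\sum_i\xi_i^a\,(\DD_{A^{(i)}}K_\us^a)\beta_s+K^a_\us\int_\us^sh_r^a\dd r .
\end{align*}
The last summand is $\OO(\tau)$. The process $t\mapsto\DD_{A^{(i)}}K_t^a$ is adapted and $\OO(1)$. So each remaining summand is an oscillating process times an $\OO(1)$ random factor that does not depend on $s$. It is $\OO(\sqrt\tau)$, and it contributes $\OO(\tau)$ by Lemma \ref{lm-osc}. This proves \eqref{effect}.

\emph{Step 4: transport.} We have $\DD_rM_a=w_r^a+\int_r^T\langle\DD_rw_s^a,\dd W_s\rangle$, where
\[
\DD_rw_s^a=(\DD_rK_\us^a)\beta_s+K_\us^a\1_{\us<r\le s}.
\]
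For fixed $r$, the indicator vanishes outside an $s$-interval of length at most $\tau$. Hence $\DD_rM=\OO(\sqrt\tau)$ and $|\DD\Theta|_H=\OO(\sqrt\tau)$. By \eqref{effect}, $\DD_k\Theta=\OO(\tau)$.

Put $\Xi_u:=X_T^y+u\Theta$ for $u\in[0,1]$. Then
\begin{align*}
R_u:=\Theta-\DD_k\Xi_u=\Theta-\DD_kX_T^y-u\,\DD_k\Theta=\OO(\varepsilon).
\end{align*}
For $\phi\in C_c^\infty(\rr^d)$, apply \eqref{free} to $F=\phi(\Xi_u)$. This gives
\begin{align*}
\frac{\mathrm d}{\mathrm du}\ee\phi(\Xi_u)=\ee[D\phi(\Xi_u)\Theta]=\ee[D\phi(\Xi_u)R_u].
\end{align*}
So the laws $\mu_u:=\LL(\Xi_u)$ solve the continuity equation with velocity $v_u(z)=\ee[R_u\mid\Xi_u=z]$. Every weakly continuous solution of that equation satisfies $\WW_p(\mu_0,\mu_1)\le\int_0^1\|v_u\|_{L^p(\mu_u)}\dd u$ \cite[Theorem 8.3.1]{AGS}. By Jensen's inequality, $\|v_u\|_{L^p(\mu_u)}\le\|R_u\|_p$, and \eqref{goal} follows.
\end{proof}

Next we show that no coupling removes the normal part of the error.

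\begin{lm}\label{lm-low}
Let $\nu$ be a probability measure carried by an injectively immersed, second countable submanifold $\NN\subset\rr^d$. Let $\Xi_\tau\sim\nu$, and let $(\zeta_\tau)$ be a tight family of random vectors. Then for every $\ell>0$,
\begin{align*}
\liminf_{\tau\to0}\tau^{-1/2}\,\WW_p(\LL(\Xi_\tau+\sqrt\tau\zeta_\tau),\nu)\ge\liminf_{\tau\to0}\big\|\ell\wedge\dist(\zeta_\tau,T_{\Xi_\tau}\NN)\big\|_p .
\end{align*}
\end{lm}

\begin{proof}
Choose $K\subset\NN$, compact in the manifold topology, with $\nu(K)\ge1-\varepsilon$. The manifold and Euclidean topologies agree on $K$. So $\dist(z'-z,T_z\NN)=o(|z'-z|)$ uniformly for $z,z'\in K$. A point of $K$ nearest to $z+v$ lies within $2|v|$ of $z$. Therefore
\begin{align*}
\dist(z+v,K)\ge\dist(v,T_z\NN)-o(|v|)\qquad\text{as }v\to0,\text{ uniformly in }z\in K .
\end{align*}
The function $f:=\dist(\cdot,K)\wedge\ell\sqrt\tau$ is $1$-Lipschitz. By Minkowski's inequality, the Wasserstein distance in the statement is at least
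\[
\|f(\Xi_\tau+\sqrt\tau\zeta_\tau)\|_p-\|f(\Xi_\tau)\|_p .
\]
The second norm is at most $\ell\sqrt\tau\varepsilon^{1/p}$. We bound the first from below on $\{\Xi_\tau\in K\}$, using the inequality above and tightness. This gives the claim up to $2\ell\varepsilon^{1/p}$. Let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-T}]
If $E(x)=\rr^d$, then $\Pi=I$, and Proposition \ref{prop-key} with $y=x$ gives \eqref{one}. From now on let $b,\sigma$ be analytic.

(1) In both cases, Lemma \ref{lm-leaf}(1) gives $J_t^{-1}g_{ij}(X_t)\in E(x)$ for all $t$. Thus $M\in E(x)$ and $(I-\Pi)J_TM=0$. Proposition \ref{prop-key} gives \eqref{one}.

(2) By Lemma \ref{lm-leaf}(1), $\Pi$ projects onto $E(X_T)$. So \eqref{clt} gives
\begin{align}\label{kap}
\tau^{-1/2}\|(I-\Pi)J_TM\|_p\longrightarrow\kappa_p(x,T)<\infty .
\end{align}
Proposition \ref{prop-key} now gives the upper bound for the limit.

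For the lower bound, apply Lemma \ref{lm-low} to the submanifold of Lemma \ref{lm-leaf}(3), with $\Xi_\tau=X_T$ and $\zeta_\tau=(Y_N-X_T)/\sqrt\tau$. By \eqref{exp} and \eqref{clt}, the lower limit is at least $\|\ell\wedge|(I-\Pi)U_T|\|_p$. Let $\ell\to\infty$.

It remains to show that $\kappa_p(x,T)=0$ implies flatness when $\theta=0$. Let $\nu\perp E(x)$. If $\kappa_p(x,T)=0$, then $\langle\nu,J_T^{-1}U_T\rangle=0$. Its conditional variance given $W$ vanishes, so
\begin{align*}
\langle\nu,J_t^{-1}V(X_t)\rangle=0,\qquad t\in[0,T],
\end{align*}
for $V=\Gamma_{ij}$. The same identity holds for $V\in\VV_0$. If it holds for a field $V$, then the martingale part of \eqref{pull} gives it for $[\sigma_j,V]$, $j\ge1$. After that, \eqref{pull} gives it for $[\sigma_0,V]$. So it holds on every $\widehat\VV_l$. Setting $t=0$ shows that $\nu\perp\widehat E(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inv}]
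The last assertion is part of Lemma \ref{lm-poly}. Assumption \ref{A3} and \eqref{exp} bound all moments of $X_t^{x_0}$ uniformly in $t$. So $\pi$ has all moments, and $e_n$ is bounded uniformly in $n$ and $\tau$. By Lemma \ref{lm-poly} or by \eqref{hor}, Proposition \ref{prop-key} applies at all $x\in\supp\pi$, with one $l$ and with $1/\eta$ of polynomial growth.

\emph{A recursion.} Fix $T>0$, put $N:=\lceil T/\tau\rceil$, and use the preceding results at time $t_N\in[T,T+1]$. Define
\begin{align*}
\kappa_\tau(T):=\tau^{-1/2}\Big(\int\|(I-\Pi^x)J_{t_N}^xM^x\|_p^p\,\pi(\mathrm dx)\Big)^{1/p}.
\end{align*}
This quantity is bounded in $\tau$.

Let $\mu_n:=\LL(Y_n^{x_0})$, and let $(\mathsf x,\mathsf y)$ be an optimal coupling of $\pi$ and $\mu_n$, independent of $W$. By the Cauchy--Schwarz inequality and the moment bounds,
\[
\big\|(1+|\mathsf x|+|\mathsf y|)^C|\mathsf x-\mathsf y|\big\|_p\le C\sqrt{e_n}.
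\]
Integrate Proposition \ref{prop-key} over $(\mathsf x,\mathsf y)$, using the joint convexity of $\WW_p^p$. We get
\begin{align*}
\WW_p(\mu_{n+N},\mu_nP_{t_N})\le\kappa_\tau(T)\sqrt\tau+C\tau+C\sqrt{\tau e_n}.
\end{align*}
Combining this with \eqref{erg} and Young's inequality gives, for every $\varepsilon>0$,
\begin{align}\label{rec}
e_{n+N}\le(C_*e^{-\lambda T}+\varepsilon)e_n+\kappa_\tau(T)\sqrt\tau+C_{T,\varepsilon}\tau .
\end{align}
Choose $T$ and $\varepsilon$ so that the coefficient of $e_n$ is at most $1/2$. Iteration gives
\begin{align}\label{iter}
e_n\le Ce^{-\lambda't_n}+2\kappa_\tau(T)\sqrt\tau+C\tau .
\end{align}

\emph{Proof of (1).} A solution started in $\supp\pi$ stays there. Indeed, $P_t(1\wedge\dist(\cdot,\supp\pi))$ is continuous and has $\pi$-integral zero. Under the hypothesis of (1), it follows that $M^x\in E(x)$ for $x\in\supp\pi$; in the polynomial case this uses Lemma \ref{lm-leaf}(1). So $\kappa_\tau(T)=0$, and \eqref{iter} is \eqref{inv}.

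\emph{Proof of (2).} The bound with $\sqrt\tau$ is \eqref{iter}. In this case $\theta=0$ and the coefficients are polynomials. Put $\bar\kappa(T):=\|\kappa_p(\cdot,T)\|_{L^p(\pi)}$. As in \eqref{kap}, and by dominated convergence, $\kappa_\tau(T)\to\bar\kappa(T)$.

Since $E$ is continuous on $\supp\pi$, some $\Gamma_{ij}$ lies outside $E$ on a set of positive $\pi$-measure. So $\bar\kappa(T)>0$ by Theorem \ref{thm-T}. In \eqref{rec}, let $n\to\infty$, then $\tau\to0$, and then $T\to\infty$ and $\varepsilon\to0$. This gives
\begin{align*}
\limsup_{\tau\to0}\limsup_{n\to\infty}\frac{e_n}{\sqrt\tau}\le\sup_T\bar\kappa(T).
\end{align*}

Now let $\pi$ be carried by one leaf, and fix any $T>0$. For each $\tau$, choose $n$ such that $e_n\le C\sqrt\tau$ and $e_{n+N}\le\liminf_ie_i+\tau$. With $(\mathsf x,\mathsf y)$ as above, the variables $\mathsf z_\tau:=(\mathsf y-\mathsf x)/\sqrt\tau$ are tight. Lemma \ref{lm-mom}(2) and \eqref{exp} give
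\begin{align*}
\zeta_\tau:=\frac{Y_N^{\mathsf y}-X_{t_N}^{\mathsf x}}{\sqrt\tau}=J_{t_N}^{\mathsf x}\Big(\mathsf z_\tau+\frac{M^{\mathsf x}}{\sqrt\tau}\Big)+o(1)\quad\text{in probability}.
\end{align*}
For deterministic $x$ and $z$, \eqref{clt} yields
\begin{align*}
\ee\big[\ell\wedge|(I-\Pi^x)J_{t_N}^x(z+\tau^{-1/2}M^x)|\big]^p\longrightarrow\ee\big[\ell\wedge\dist(J_T^xz+U_T^x,E(X_T^x))\big]^p .
\end{align*}
The left side is Lipschitz in $z$, uniformly in $\tau$. So the convergence is locally uniform in $z$. Given $W$, the vector $U_T^x$ is centered Gaussian. By Anderson's inequality, the right side is smallest at $z=0$.

Apply Lemma \ref{lm-low} with $\Xi_\tau=X_{t_N}^{\mathsf x}\sim\pi$, and note that $Y_N^{\mathsf y}\sim\mu_{n+N}$. Use the tightness of $\mathsf z_\tau$ and dominated convergence in $x$, and then let $\ell\to\infty$. We obtain
\begin{align*}
\liminf_{\tau\to0}\liminf_{n\to\infty}\frac{e_n}{\sqrt\tau}\ge\bar\kappa(T).
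\end{align*}
Take the supremum over $T$. It is finite by \eqref{iter}.
\end{proof}

\begin{rk}\label{rk-hypo}
Suppose that $\gamma>1$, that \eqref{hor} holds, and that $P_t(x,\cdot)$ converges to $\pi$ in total variation at an exponential rate, uniformly in $x$. Then \eqref{erg} holds with $p=1$.

Indeed, \eqref{lya} and Jensen's inequality give $\sup_x\|X_1^x\|_q<\infty$ for all $q$. Step 1 above, with $T=1$, gives $\partial_aP_1f(x)=\ee[f(X_1^x)\delta(h^a)]$. By these two facts and \eqref{mon}, $P_2$ is bounded from $C_b$ into the Lipschitz functions. Also, $P_1$ maps $1$-Lipschitz functions to functions of uniformly bounded oscillation. Writing $P_t=P_2P_{t-3}P_1$ for $t\ge3$ shows that Lipschitz constants decay exponentially. For $t\le3$ they are controlled by \eqref{mon}. Kantorovich duality gives \eqref{erg}.
\end{rk}

\begin{proof}[Proof of Proposition \ref{prop-smooth}]
Put $r:=2\alpha-1\in(0,1)$ and $\varphi(u):=e^{-u^2/(2r)}$. Take $\chi_1\in C_c^\infty(0,\frac12)$ and $\chi_2\in C_c^\infty(\frac12,1)$, both with unit $L^2$ norm. Consider the equation in $\rr^4$, started at the origin,
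\begin{gather*}
\dd X^1=\dd t,\qquad\dd X^2=\chi_1(X^1)\dd W^1,\qquad\dd X^3=\dd W^2,\\
\dd X^4=\dd t+2X^3\dd W^2+\chi_2(X^1)\varphi(X^2)\dd W^3 .
\end{gather*}
Let $\xi_1,\xi_2,\xi_3$ be independent standard normal variables. For $s\ge0$, let $\nu_s$ be the law of
\begin{align*}
\big(1,\ \xi_1,\ \xi_2,\ \xi_2^2+(\varphi(\xi_1)^2+2s)^{1/2}\xi_3\big).
\end{align*}
Then $\LL(X_1)=\nu_0$.

For the EM scheme,
\[
Y_N^4=(Y_N^3)^2+\varphi(Y_N^2)\hat\xi+1-\sum_{n<N}(\Delta W_n^2)^2 .
\]
Here $Y_N^2$ and $\hat\xi$ are centered normal with variances $1+\OO(\tau)$, and they are independent of each other and of $W^2$. Moreover $\sum_n(\Delta W_n^2)^2=\tau(Y_N^3)^2+\tau S$, where $S$ is chi-squared with $N-1$ degrees of freedom and independent of $Y_N^3$. By the Berry--Esseen bound in $\WW_1$, the law of $1-\tau S$ is within $\OO(\tau)$ of the centered normal law with variance $2\tau$. Hence $\WW_1(\LL(Y_N),\nu_\tau)=\OO(\tau)$.

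Put $m_\tau:=\ee[(\varphi(\xi_1)^2+2\tau)^{1/2}-\varphi(\xi_1)]$. Using the same $\xi_i$ for both laws gives $\WW_1(\nu_\tau,\nu_0)\le m_\tau$. The Lipschitz test function $(1-|x_3|)^+(1\wedge|x_4-x_3^2|)$ gives $\WW_1(\nu_\tau,\nu_0)\ge cm_\tau$, because the derivative of $s\mapsto\ee[1\wedge s|\xi_3|]$ is bounded below by a positive constant on $[0,2]$.

Finally, $m_\tau$ is comparable to $\ee[\sqrt\tau\wedge(\tau/\varphi(\xi_1))]$, and $\pp(\varphi(\xi_1)<s)=s^{r+o(1)}$ as $s\to0$. So $m_\tau=\tau^{(1+r)/2+o(1)}=\tau^{\alpha+o(1)}$.
\end{proof}

\end{document}
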